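\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Skew}{\operatorname{skew}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\tU}{\widetilde U}

\title{Locating the Riemannian logarithm on the Stiefel manifold:\\ a short proof by reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
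\maketitle

\begin{abstract}
We revisit the theorem of Zimmermann and H\"uper on the search space for the Stiefel logarithm under the $\alpha$-metrics, $\alpha>-1$. For two orthonormal $p$-frames whose distance is below the injectivity radius, it states that the columns of the logarithm lie in the joint span of the frames, and that its coefficients solve a matrix equation of size $2p\times 2p$.

We give a short, self-contained proof in which (1) a Householder reflection identifies the span, with no formula for the geodesics and no distinction of ranks, and (2) one intertwining identity and an orthogonal completion yield the matrix equation. The proof requires only that the two frames be joined by exactly one shortest geodesic.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Data that consist of orthonormal frames are often averaged or interpolated in a tangent space of the Stiefel manifold $St(n,p)$. The Riemannian logarithm carries the data there. In practice it is computed iteratively, and under the canonical metric it has no elementary closed form when $2\le p\le n-2$ \cite{WL}. The size of the iteration depends on the answer to the following question:
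\begin{quote}
``Can the shortest geodesic between two frames leave the subspace of $\R^n$ that the two frames span?''
\end{quote}
Zimmermann and H\"uper \cite[Theorem 3]{ZH} state that it cannot within the injectivity radius, for every Riemannian metric in the family of \cite{HML}. Their theorem also identifies the coefficients of the logarithm as part of a solution of a matrix equation whose size does not depend on $n$.

The reason is a mirror symmetry. If the geodesic left the subspace, its reflection in a suitable hyperplane containing both frames would be a second shortest geodesic. In this note, we derive the whole theorem from this observation.

\paragraph{Original contributions}
The contribution is a proof of a known theorem. Throughout, $\alpha>-1$ and the frames $U,\tU$ are joined by exactly one shortest geodesic, which is the case within the injectivity radius.
\begin{itemize}
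\item We show by one chain of equivalences that $U$ and $\Log_U(\tU)$ together span the same subspace as $U$ and $\tU$ (Lemma \ref{lem:reflect}). The only property of the metric that enters is its invariance under $O(n)$.
\item We deduce the theorem of \cite{ZH} for all $p\le n$ and all ranks (Theorem \ref{thm:main}). The block-structured solution of the matrix equation, which is an input to the proof in \cite{ZH}, comes out as a conclusion.
\item We characterize the logarithm among the block-structured solutions of the matrix equation by a least-norm property (Corollary \ref{cor:converse}).
\end{itemize}

\paragraph{Related work}
The proof in \cite{ZH} extends one for the canonical metric \cite[Theorem 3.1]{Z17}. It starts from a solution of the matrix equation that respects a block structure, passes to a matrix logarithm, and compares two orthogonal factorizations to verify that the associated geodesic ends at $\tU$. We argue in the opposite direction, but retain the orthogonal completion step of these two papers.

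Nguyen \cite[\S 6.1]{Ng} obtains a connecting geodesic from the completeness of the smaller Stiefel manifold inside the joint span, and identifies it with the logarithm for nearby points. For the Euclidean metric, Harms and Mennucci \cite[Theorem 3]{HM} show that the frames in a $2p$-dimensional subspace form a totally geodesic submanifold, because they are the fixed points of the orthogonal group of the complement. They then compare distances by means of the geodesic formula and a density argument. Our reflections belong to a group of the same kind. The principle that an isometry fixing two points also fixes a unique shortest geodesic between them is classical; cf.\ \cite{Ko}.

The closest result is due to Mataigne, Zimmermann and Miolane \cite[Remark 3.1 and Appendix A]{MZM}: for a logarithm $\Delta$ of $\tU$, the rank of $(I-UU^T)\Delta$ can exceed that of $(I-UU^T)\tU$ only on the cut locus. Off the cut locus, this rank bound and the geodesic formula together imply the equality of spans, so we claim no novelty for that statement. Our proof of it needs neither ingredient. We know their result from its statement in \cite[Remark 3.1]{MZM} and have not examined the appendix, which may exploit the same symmetry.

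\paragraph{Notational specifics}
We write $\Skew(p)$ for the real skew-symmetric $p\times p$ matrices, $\exp_m$ for the matrix exponential, and $\col(X,Y)$ for the span of all columns of $X$ and $Y$. Blocks with no rows or no columns are to be omitted. We use the standard fact that $\exp_m$ maps $\Skew(p)$ onto $SO(p)$, which is read off from the real Schur form.

\section{The Stiefel manifold}
\label{sec:Stiefel}
This section fixes the setting and lists the facts that we use. For $1\le p\le n$, let
\[
 St(n,p)=\{U\in\R^{n\times p}\mid U^TU=I_p\},\qquad
 T_U=\{\Delta\in\R^{n\times p}\mid U^T\Delta\in\Skew(p)\}
\]
be the Stiefel manifold and its tangent space at $U$.

\subsection*{The metrics and their symmetry}
Fix $\alpha>-1$ and put $\mu=\alpha/(\alpha+1)<1$. The $\alpha$-metric of \cite{HML} is
\begin{equation}
\label{eq:metric}
 \langle\Delta,\Delta'\rangle_U=\tr\Bigl(\Delta^T\bigl(I-\tfrac{1+\mu}{2}UU^T\bigr)\Delta'\Bigr).
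\end{equation}
It is the Euclidean metric for $\alpha=-\frac12$ and the canonical metric for $\alpha=0$. The symbols $\|\cdot\|$, $\dist$, $\Exp$ and $\Log$ refer to \eqref{eq:metric}.

For $S\in O(n)$, the map $Y\mapsto SY$ preserves \eqref{eq:metric} and hence takes geodesics to geodesics. In particular, if $SU=U$ and $\Delta\in T_U$, then
\begin{equation}
\label{eq:equiv}
 S\Delta\in T_U,\qquad \|S\Delta\|=\|\Delta\|,\qquad \Exp_U(S\Delta)=S\Exp_U(\Delta).
\end{equation}

\subsection*{The exponential and the logarithm}
For $\Delta\in T_U$ and $A=U^T\Delta$, the geodesic formula of \cite{HML} reads
\begin{equation}
\label{eq:HML}
 \Exp_U(\Delta)=\exp_m(\Omega)\,U\exp_m(\mu A),\qquad
 \Omega=\Delta U^T-U\Delta^T-(1+\mu)UAU^T.
\end{equation}
A brief derivation from \eqref{eq:metric} is included in Appendix \ref{app:noether}.

Our hypothesis on a pair $U,\tU\in St(n,p)$ is that exactly one shortest geodesic joins them:
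\begin{equation}
\tag{H}\label{eq:H}
 \text{there is exactly one }\Delta\in T_U\text{ with }\Exp_U(\Delta)=\tU\text{ and }\|\Delta\|=\dist(U,\tU).
\end{equation}
This vector is $\Log_U(\tU)$. Condition \eqref{eq:H} holds whenever $\dist(U,\tU)$ is less than the injectivity radius $r_{St}(U)$, and more generally whenever $\tU$ lies in the component of $U$ and outside the cut locus of $U$ \cite[Chapters 6 and 10]{Lee}.

\section{A short route to the Stiefel log matrix equation}
\label{sec:main}
We first restrict \eqref{eq:HML} to a subspace, then determine the subspace that belongs to the logarithm, and finally combine the two.

\subsection{Reducing the exponential}
For $A\in\Skew(p)$ and $B\in\R^{k\times p}$, put
\[
 K(A,B)=\begin{pmatrix}(1-\mu)A&-B^T\\ B&0\end{pmatrix}\in\Skew(p+k).
\]
The following formula appears in \cite[\S 3.1]{ZH} and \cite[Theorem 1]{Ng}. It can be proved without factoring any matrix.

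\begin{proposition}
\label{prop:reduced}
Let $W=\begin{pmatrix}U&Z\end{pmatrix}\in St(n,p+k)$ with $U\in St(n,p)$ and $k\ge0$. For $A\in\Skew(p)$ and $B\in\R^{k\times p}$,
\[
 \Exp_U(UA+ZB)=W\exp_m\bigl(K(A,B)\bigr)\begin{pmatrix}I_p\\0\end{pmatrix}\exp_m(\mu A).
\]
\end{proposition}
\begin{proof}
Write $K=K(A,B)$. With $\Delta=UA+ZB$ in \eqref{eq:HML},
\[
 \Omega=(1-\mu)UAU^T+ZBU^T-UB^TZ^T=WKW^T.
\]
Thus $\Omega W=WK$, and so $\exp_m(\Omega)W=W\exp_m(K)$. Take the first $p$ columns and multiply by $\exp_m(\mu A)$.
\end{proof}

\subsection{The column span of the logarithm}
\begin{lemma}
\label{lem:reflect}
If $U,\tU\in St(n,p)$ satisfy \eqref{eq:H} and $\Delta=\Log_U(\tU)$, then $\col(U,\Delta)=\col(U,\tU)$.
\end{lemma}
\begin{proof}
Let $w\in\R^n$ be a unit vector with $w^TU=0$, and let $S=I-2ww^T$. Then $SU=U$. By \eqref{eq:equiv}, the vector $S\Delta$ is as long as $\Delta$ and is mapped to $S\tU$ by $\Exp_U$. Hence
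\[
 w^T\Delta=0\iff S\Delta=\Delta\iff S\tU=\tU\iff w^T\tU=0,
\]
where the middle implication from right to left is \eqref{eq:H}. The two subspaces therefore have the same orthogonal complement.
\end{proof}

\subsection{The matrix equation and its solution}
Given $U,\tU\in St(n,p)$, let $r=\rank\bigl((I-UU^T)\tU\bigr)$ and choose any factorization
\begin{equation}
\label{eq:data}
 M=U^T\tU,\qquad
 (I-UU^T)\tU=QN=\begin{pmatrix}Q_r&Q_{p-r}\end{pmatrix}\begin{pmatrix}N_r\\0\end{pmatrix},
\end{equation}
with $Q\in St(n,p)$ and $N_r\in\R^{r\times p}$ of rank $r$. Since $M^TM+N^TN=I_p$, there are completions
\[
 V=\begin{pmatrix}M&X_0\\N&Y_0\end{pmatrix}\in SO(2p).
\]
Fix any one of them. The matrix equation of \cite[\S 3.2]{ZH}, for the unknown $\left(\begin{smallmatrix}A&-B^T\\B&C\end{smallmatrix}\right)\in\Skew(2p)$, is
\begin{equation}
\label{eq:matrix}
 F(A,B,C):=\exp_m\bigl(K(A,B)\bigr)\begin{pmatrix}\exp_m(\mu A)&0\\0&\exp_m(-C)\end{pmatrix}=V.
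\end{equation}

\begin{theorem}[{cf.\ \cite[Theorem 3]{ZH}}]
\label{thm:main}
Let $\alpha>-1$ and let $U,\tU\in St(n,p)$ satisfy $\dist(U,\tU)<r_{St}(U)$, or only \eqref{eq:H}. With the data \eqref{eq:data},
\[
 \Log_U(\tU)=UA+QB,\qquad A\in\Skew(p),\quad B=\begin{pmatrix}B_r\\0\end{pmatrix},
\]
where $B_r\in\R^{r\times p}$ has rank $r$. For every completion $V\in SO(2p)$, there is $C\in\Skew(p)$ such that $(A,B,C)$ solves \eqref{eq:matrix}. If $V=\diag(V_r,I_{p-r})$ with $V_r\in SO(p+r)$, then $C$ can be taken of the form $\diag(C_r,0)$ with $C_r\in\Skew(r)$.
\end{theorem}
\begin{proof}
Let $\Delta=\Log_U(\tU)$. As $N_r$ has full row rank, $Q_r$ has the same column span as $(I-UU^T)\tU$. So the columns of $W=\begin{pmatrix}U&Q_r\end{pmatrix}$ are an orthonormal basis of $\col(U,\tU)$, which is $\col(U,\Delta)$ by Lemma \ref{lem:reflect}. Therefore
\[
 \Delta=UA+Q_rB_r,\qquad A=U^T\Delta\in\Skew(p),\quad B_r=Q_r^T\Delta,
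\]
and $\rank B_r=r$ because $\col(U,\Delta)$ has dimension $p+r$.

Proposition \ref{prop:reduced} with $Z=Q_r$ gives
\[
 \begin{pmatrix}M\\N_r\end{pmatrix}=W^T\tU=\exp_m\bigl(K(A,B_r)\bigr)\begin{pmatrix}I_p\\0\end{pmatrix}\exp_m(\mu A).
\]
Since $K(A,B)=\diag(K(A,B_r),0)$, this says that $E=F(A,B,0)\in SO(2p)$ has the same first $p$ columns as $V$. Hence $E^TV=\diag(I_p,\Phi)$ with $\Phi\in SO(p)$. Choose $C\in\Skew(p)$ with $\exp_m(-C)=\Phi$. Then $F(A,B,C)=E\diag(I_p,\Phi)=V$.

Finally, $E$ has the trailing diagonal block $I_{p-r}$. If $V$ does too, then $\Phi=\diag(\Phi_r,I_{p-r})$ with $\Phi_r\in SO(r)$, and we choose $C=\diag(C_r,0)$ with $\exp_m(-C_r)=\Phi_r$.
\end{proof}

The proof of the theorem is complete. The same tools show how to recognize the logarithm among the solutions of \eqref{eq:matrix}.

\begin{corollary}
\label{cor:converse}
In the setting of Theorem \ref{thm:main}, let $(A',B',C')$ solve \eqref{eq:matrix}. Assume that the last $p-r$ rows of $B'$ vanish, or that $U^TQ=0$. Then $\Exp_U(UA'+QB')=\tU$ and
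\[
 \tfrac{1-\mu}{2}\|A'\|_F^2+\|B'\|_F^2\ \ge\ \dist(U,\tU)^2,
\]
with equality if and only if $(A',B')=(A,B)$.
\end{corollary}
\begin{proof}
Put $\Delta'=UA'+QB'$. Apply Proposition \ref{prop:reduced} with $Z=Q_r$ in the first case and $Z=Q$ in the second. The first block column of \eqref{eq:matrix} then gives $\Exp_U(\Delta')=UM+QN=\tU$. By \eqref{eq:metric}, the left-hand side of the inequality is $\|\Delta'\|^2$, the squared length of a geodesic from $U$ to $\tU$. By \eqref{eq:H}, equality holds exactly when $\Delta'=UA+QB$. Since $U^TQB'=U^TQB=0$, this means $A'=A$ and $B'=B$.
\end{proof}

\begin{remark}[Indefinite metrics]
For $\alpha<-1$, the form \eqref{eq:metric} is pseudo-Riemannian and in general defines no distance. Still, \eqref{eq:HML} holds, and so does \eqref{eq:equiv} with the Frobenius norm. Suppose that $\tU=\Exp_U(\Delta)$, where $\Delta$ lies in a Frobenius ball about $0\in T_U$ on which $\Exp_U$ is injective. This injectivity can replace \eqref{eq:H} in the proof of Lemma \ref{lem:reflect}. Thus the conclusions of Theorem \ref{thm:main} hold with $\Delta$ in place of $\Log_U(\tU)$.
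\end{remark}

\section{Examples}
Let $p=1$ and $n\ge2$. Every $\alpha$-metric then makes $St(n,1)$ the round unit sphere, with $r_{St}(U)=\pi$.

\subsection{Solutions that are not the logarithm}
Take $\tU=U\cos\theta+Q\sin\theta$ with a unit vector $Q\perp U$ and $0<\theta<\pi$. Here $A=C=0$, and \eqref{eq:matrix} equates the plane rotations through the angles $B$ and $\theta$. Each $B\in\theta+2\pi\mathbb Z$ is a solution and gives a geodesic from $U$ to $\tU$. Only $B=\theta$ gives the logarithm, so reaching the endpoint is not enough to identify it.

\subsection{Endpoints at the injectivity radius}
Take $\tU=-U$, so that $\dist(U,\tU)=r_{St}(U)$ and $r=0$. Every shortest geodesic starts with a nonzero velocity orthogonal to $\col(U,\tU)$. Hence \eqref{eq:H} cannot be dropped from Theorem \ref{thm:main}, and the strict bound on the distance cannot be replaced by a weak one.

\section{Discussions}
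The two assertions of the theorem have separate sources. The location of the logarithm follows from symmetry and uniqueness alone, so Lemma \ref{lem:reflect} holds with the same proof for every $O(n)$-invariant Riemannian metric on $St(n,p)$. The parameter $\alpha$ matters only for the matrix equation, which is the geodesic formula written in an orthonormal basis of $\col(U,\tU)$.

Starting from the logarithm settles existence and minimality at the outset. No branch of the matrix logarithm has to be controlled, no two factorizations have to be matched, and no distances in a submanifold have to be compared. The argument does not address the convergence of iterative solvers for \eqref{eq:matrix}.

\appendix
\section{Derivation of the geodesic formula}
\label{app:noether}
For completeness, we derive \eqref{eq:HML} for $\alpha\ne-1$ from two known conservation laws; see \cite{FJ} for their Hamiltonian form. The metric \eqref{eq:metric} is invariant under left multiplication by $O(n)$ and right multiplication by $O(p)$. So $Y\mapsto GY$ and $Y\mapsto YH$ are Killing fields for all $G\in\Skew(n)$ and $H\in\Skew(p)$. The inner product of a Killing field with the velocity of a geodesic is constant.

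Let $Y(t)$ be the geodesic with $Y(0)=U$ and $\dot Y(0)=\Delta$, and put $P=\dot Y-\frac{1+\mu}{2}YY^T\dot Y$. Then
\[
 \langle\dot Y,YH\rangle_Y=\tr\bigl((Y^TP)^TH\bigr),\qquad
 \langle\dot Y,GY\rangle_Y=\tr\bigl((PY^T)^TG\bigr).
\]
Hence the skew-symmetric parts of $Y^TP=\frac{1-\mu}{2}Y^T\dot Y$ and of $PY^T$ are constant. Since $\mu\ne1$, evaluation at $t=0$ gives
\[
 Y^T\dot Y=A,\qquad \dot YY^T-Y\dot Y^T-(1+\mu)YAY^T=\Omega.
\]
Multiply the second identity by $Y$ from the right and use $\dot Y^TY=-A$. The result is the linear equation $\dot Y=\Omega Y+\mu YA$, whose solution is $Y(t)=\exp_m(t\Omega)\,U\exp_m(t\mu A)$. \qed

\end{document}
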